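\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Orth}{\mathsf{O}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{Linearly many shells suffice: A sharp threshold for the method of double moments in cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

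\begin{document}
\maketitle

\begin{abstract}
In cryo-electron microscopy (cryo-EM), the method of double moments of Kileel, Mickelin, Singer and Xu recovers a molecule from the low-order moments of two datasets, one with uniform orientations and one with an unknown orientation distribution. At angular bandlimit $L$, their uniqueness theorem requires $(L+1)^2$ linearly independent radial functions, and hence at least that many Fourier shells. We prove that the number of shells needed for generic uniqueness is $(6-2\sqrt6+o(1))L\approx1.101L$. Above this threshold, the structure and the visible part of the distribution are unique up to rotation and reflection. Below it, there is a continuum of solutions even when the distribution is known. For every $L\ge3$, $6L+22$ shells suffice. A single dataset needs more than $2L$ shells, so the second dataset gives a provable gain. We also find the threshold for any fixed number of additional datasets. No step of the proofs uses a computer.
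\end{abstract}

\section{Introduction}

Single-particle cryo-EM seeks the three-dimensional structure of a molecule from two-dimensional projection images whose orientations are unknown. When the noise is too strong for individual orientations to be estimated, one can still estimate moments of the images. Second moments are much cheaper to estimate than third moments, but under uniform orientations they leave one orthogonal matrix undetermined in each spherical harmonic degree \cite{kam}.

Kileel, Mickelin, Singer and Xu \cite{kmsx} remove this ambiguity with a second dataset whose orientation distribution is non-uniform and unknown. Their main theorem assumes that the $(L+1)^2$ radial functions of a structure of bandlimit $L$ are linearly independent. Images, however, supply only finitely many Fourier radii, or \emph{shells}, roughly half as many as the image width in pixels. With $S$ shells, independence forces $L\le\sqrt S-1$. How the attainable bandlimit depends on the image size is left open in \cite[Section~3.5]{kmsx}.

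This paper settles the identifiability side of that question to leading order. The largest bandlimit that is generically identifiable from $S$ shells is
\[
L=\Big(\frac12+\frac1{\sqrt6}+o(1)\Big)S\approx0.908\,S .
\]

Sections~\ref{sec:notation}--\ref{sec:contributions} fix the notation and the model, review earlier work, and list the results. Section~\ref{sec:setup} expresses the moments as bilinear forms and states the problem. Section~\ref{sec:uniqueness} proves the uniqueness theorem from a bound on the rank of a Jacobian, and Section~\ref{sec:rank} proves that bound. Section~\ref{sec:conclusion} concludes. The auxiliary statements are proved in the appendices.

\subsection{Notation}\label{sec:notation}

We write $u_+=\max\{u,0\}$, and $\ell\equiv n$ means congruence modulo $2$. Integrals over $\mathbb S^2$ and $\SO(3)$ use the invariant probability measures. The pairing $\langle f,g\rangle=\int_{\mathbb S^2}fg$ and all other forms are extended to complex functions without conjugation. An element $\gamma\in\Orth(3)$ acts on functions by $U_\gamma f=f\circ\gamma^{-1}$.

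A property is \emph{generic} if it holds outside a proper algebraic subset. We use the standard dimension theory of semialgebraic sets \cite{bcr}. In particular, projections of semialgebraic sets are semialgebraic, and a semialgebraic set of measure zero lies in a proper algebraic subset.

\subsection{Image formation model}

We use the model of \cite{kmsx}. Let $\Phi:\R^3\to\R$ be the structure, and let $R\in\SO(3)$ be random with density $\rho$. By the Fourier slice theorem, the noiseless image has Fourier transform
\[
\widehat I_R(r,\varphi)=\widehat\Phi\big(rR(\cos\varphi,\sin\varphi,0)^\T\big).
\]
After the known contribution of the additive noise is subtracted, the first two population moments are
\[
m_1[\Phi,\rho]=\int\widehat I_R(r,\varphi)\,\rho(R)\,\der R,\qquad
m_2[\Phi,\rho]=\int\widehat I_R(r,\varphi)\,\overline{\widehat I_R(r',\varphi')}\,\rho(R)\,\der R .
\]

\subsection{Existing methods}

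\paragraph{Second moments.}
The closest result is \cite[Theorem~4.1]{kmsx}. It gives uniqueness when $L\ge3$, the radial functions are linearly independent, and the second distribution is generic of bandlimit $P\ge2L$. Its base case is a floating-point computation on a random instance, which its authors note is not fully rigorous \cite[Remark~4.4]{kmsx}. Earlier, Sharon et al.\ \cite{sharon} proved uniqueness for one dataset with a known distribution that is not in-plane uniform, and studied finiteness of the solution set computationally for unknown distributions. Bendory et al.\ \cite{bekks} showed that four shells suffice for a generic in-plane uniform distribution when there is \emph{no} tomographic projection. Our lower bound shows that no bounded number suffices in the projected model considered here. Sparsity is another route to uniqueness \cite{sparse}.

\paragraph{Third moments.}
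For uniform orientations, see \cite{bandeira} for recovery up to a finite list, and \cite{balanov} and its references for global recovery. These results use third moments, whose estimation at noise level $\sigma$ takes on the order of $\sigma^6$ images rather than $\sigma^4$.

\paragraph{Techniques.}
Jacobian ranks are used to study moment problems in \cite{bandeira,sharon}. Passing from local to global uniqueness at the price of a few extra generic points has precedents for secant varieties \cite{mm} and graph rigidity \cite{tanigawa}. Bounding a generic rank by a monomial degeneration follows the tropical approach of Draisma \cite{draisma}. Our Lemma~\ref{lem:rigid} treats the equations isolated in \cite{kmsx} and keeps their induction on the degree, with new arguments for the base case and the rank conditions.

\subsection{Contributions}\label{sec:contributions}

\begin{itemize}
\item We reduce the number of shells from $(L+1)^2$ to $(6-2\sqrt6+o(1))L$ and show that the constant is optimal. We also give an explicit linear bound for every $L\ge3$ (Theorem~\ref{thm:main}).
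\item We give a computer-free proof of \cite[Theorem~4.1]{kmsx}, with $P\ge2L$ weakened to the optimal condition $P\ge4$ (Theorem~\ref{thm:full}).
\item We quantify the value of more datasets. One dataset needs more than $2L$ shells (Proposition~\ref{prop:single}), and each further generic dataset lowers the threshold by an explicit amount (Theorem~\ref{thm:many}).
\end{itemize}

\section{Preliminaries}\label{sec:setup}

\subsection{Basis representation of structure}

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, and let $V=H_0\oplus\dots\oplus H_L$. We write $f_\ell$ for the component of $f$ in $H_\ell$. A real structure of bandlimit $L$ has the form
\[
\widehat\Phi(rx)=\sum_{\ell\text{ even}}a_\ell(r)(x)+\ii\sum_{\ell\text{ odd}}a_\ell(r)(x),\qquad x\in\mathbb S^2,
\]
where $a(r)\in V$ is its \emph{shell} at radius $r$. The coordinates of $r\mapsto a(r)$ are the radial functions.

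Restricting harmonic homogeneous polynomials to the null curve $z\mapsto(1-z^2,\ii(1+z^2),2z)$ identifies the complexification $H_\ell^\C$ with the polynomials in $z$ of degree at most $2\ell$. We use the following classical facts; see \cite[Chapter~5]{olver} for transvectants.
\begin{enumerate}
\item[(H1)] In $H_\ell^\C$, we have $\langle z^m,z^{m'}\rangle\ne0$ exactly when $m+m'=2\ell$.
\item[(H2)] For $f\in H_\ell^\C$ and $g\in H_{\ell'}^\C$, the projection $f*g$ of $fg$ to $H_{\ell+\ell'}^\C$ is the product of the two polynomials in $z$.
\item[(H3)] Up to scale, there is one nonzero $\SO(3)$-equivariant bilinear map $H_\ell^\C\times H_{\ell'}^\C\to H_p^\C$ if $|\ell-\ell'|\le p\le\ell+\ell'$, and none otherwise. For even $\ell+\ell'+p$, it is the projection of the product. For $p=\ell+\ell'-2$, it is the transvectant
\begin{equation}\label{eq:transvectant}
(f,g)_2=k'(k'-1)f''g-2(k-1)(k'-1)f'g'+k(k-1)fg'',\quad k=2\ell,\ k'=2\ell'.
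\end{equation}
\end{enumerate}

\subsection{Basis representation of rotation distribution}

All distributions are in-plane uniform and chirality invariant, in the form used in \cite[Eqs.~(2.8) and (2.11)]{kmsx}. That is, $\rho$ is an even function of the viewing direction $v=Re_3\in\mathbb S^2$. Thus $\rho=1+\rho_2+\rho_4+\cdots$ with $\rho_p\in H_p$. The uniform distribution is denoted by $\one$. Only the low-pass $\rho^{\downarrow2L}$ enters the moments, so we work in the affine space
\[
\cR=1+(H_2\oplus H_4\oplus\dots\oplus H_{2L}).
\]
Probability densities fill a neighborhood of $\one$ in $\cR$. We do not require competing solutions to be nonnegative.

\subsection{Analytic expressions for moments}

For $f\in V$, set
\[
\cF_nf(R)=\frac1{2\pi}\int_0^{2\pi}f\big(R(\cos\varphi,\sin\varphi,0)^\T\big)e^{-\ii n\varphi}\,\der\varphi .
\]
This vanishes on $H_\ell$ unless $\ell\ge|n|$ and $\ell\equiv n$. For $0\le n\le L$, define
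\[
\Psi_n(f,g)=\tfrac12\big(\cF_nf\,\cF_{-n}g+\cF_{-n}f\,\cF_ng\big),\qquad
B^n_\rho(f,g)=\int\Psi_n(f,g)\,\rho\,\der R .
\]
Each $B^n_\rho$ is a real symmetric bilinear form on $V$.

\begin{proposition}[cf.\ \cite{kam} and {\cite[Section~2.3]{kmsx}}]\label{prop:moments}
With $\psi=\varphi-\varphi'$ and $P_\ell$ the Legendre polynomials, $m_1[\Phi,\one]=a_0(r)$ and
\[
m_2[\Phi,\one]=\sum_{\ell=0}^L\langle a_\ell(r),a_\ell(r')\rangle P_\ell(\cos\psi),\qquad
m_2[\Phi,\rho]=\sum_{n=-L}^Le^{\ii n\psi}B_\rho^{|n|}\big(a(r),a(r')\big).
\]
There are constants $c^{n,p}_{\ell\ell'}$ such that, for $f\in H_\ell$ and $g\in H_{\ell'}$,
\begin{equation}\label{eq:expansion}
B^n_\rho(f,g)=\sum_{\substack{|\ell-\ell'|\le p\le\ell+\ell'\\ p\text{ even}}}c^{n,p}_{\ell\ell'}\int_{\mathbb S^2}\rho_pfg .
\end{equation}
\end{proposition}

Put $b_{\ell n}=\binom{\ell}{(\ell+n)/2}$ if $\ell\ge n$ and $\ell\equiv n$, and $b_{\ell n}=0$ otherwise. We need three facts about the constants.

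\begin{lemma}\label{lem:constants}
\begin{enumerate}
\item[(i)] For even $p=\ell+\ell'$, we have $c^{n,p}_{\ell\ell'}=(-\frac14)^{p/2}\,b_{\ell n}b_{\ell'n}$.
\item[(ii)] For $\ell\ge2$, we have $c^{\ell-2,2}_{\ell,\ell-2}\ne0$.
\item[(iii)] For $\ell\ge2$, the number $c^{\ell,p}_{\ell\ell}-\ell^{-2}c^{\ell-2,p}_{\ell\ell}$ is zero for $p=2\ell$ and nonzero for even $p\le2\ell-2$.
\end{enumerate}
\end{lemma}

Both statements are proved in Appendix~\ref{app:setup}.

\subsection{Formal problem statement}

Fix distinct positive radii $r_0,\dots,r_{S-1}$. Write $a=(a_j)_{0\le j<S}\in V^S$ for the shells at these radii, and $a_{j\ell}$ for the component of the $j$th shell in $H_\ell$.

\begin{problem}\label{prob:main}
Given $m_1[\Phi,\one]$, $m_2[\Phi,\one]$ and $m_2[\Phi,\rho]$ on these radii, recover $(a,\rho)\in V^S\times\cR$.
\end{problem}

The pairs $(U_\gamma a,U_\gamma\rho)$ with $\gamma\in\Orth(3)$ all have the same moments. We say that \emph{$S$ shells suffice} if, for generic $(a,\rho)$, these are the only solutions in all of $V^S\times\cR$.

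By Proposition~\ref{prop:moments}, the two second moments are equivalent to the value of the polynomial map
\[
F_S(a,\rho)=\Big(\langle a_{i\ell},a_{j\ell}\rangle,\ B^n_\rho(a_i,a_j)\Big)_{0\le i,j<S,\ 0\le\ell,n\le L}.
\]
Let $\kappa(S)$ be the smallest, and hence the generic, dimension of the kernel of its Jacobian.

\section{Uniqueness Theorem}\label{sec:uniqueness}

Our main result locates the number of shells that Problem~\ref{prob:main} requires. Let
\[
s_*=6-2\sqrt6=1.1010\ldots,
\]
the smaller root of $1-s+s^2/12$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $L_0$ such that $S$ shells suffice whenever $L\ge L_0$ and $S\ge(s_*+\varepsilon)L$.
\item[(b)] For every $L\ge3$, $S$ shells suffice whenever $S\ge\min\{6L+22,\ (L+1)(L+2)/2\}$.
\item[(c)] There is an absolute constant $C$ with the following property. If $1\le S\le s_*L-C$, then for every $\rho$ and generic $a$, a continuum of pairwise inequivalent $\tilde a\in V^S$ give the same moments as $a$ with the same $\rho$.
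\end{enumerate}
In (a) and (b), once $(a,\rho)$ is fixed in its orbit, every further shell $a(r)$, generic or not, is determined by the second moments at the pairs of radii $(r,r_j)$.
\end{theorem}

We prove Theorem~\ref{thm:main} after stating three companion results and the lemmas they share. The first companion contains \cite[Theorem~4.1]{kmsx}.

\begin{theorem}\label{thm:full}
Let $L\ge3$ and $P\ge4$, and let $\rho$ be generic among distributions of bandlimit $P$. Suppose that the even-degree radial functions of $\Phi$ are linearly independent, and likewise the odd-degree ones. Then $m_1[\Phi,\one]$, $m_2[\Phi,\one]$ and $m_2[\Phi,\rho]$ determine $(\Phi,\rho^{\downarrow2L})$ up to $\Orth(3)$, among all structures of bandlimit $L$ and distributions of any bandlimit.
\end{theorem}

\begin{remark}
The condition $P\ge4$ cannot be weakened. A density $1+\rho_2$ is invariant under a half-turn. Applying this half-turn to the odd degrees of $\Phi$ alone preserves the three moments, and no element of $\Orth(3)$ acts in that way on $H_1\oplus H_2$.
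\end{remark}

\begin{proposition}\label{prop:single}
Let $L\ge3$ and $1\le S\le2L$. For every $\rho\in\cR$, even a known one, $m_1[\Phi,\rho]$ and $m_2[\Phi,\rho]$ on $S$ shells leave a continuum of inequivalent solutions for generic $a$.
\end{proposition}

Thus for large $L$ and $1.11L\le S\le2L$, the first two moments of two datasets identify a generic structure, while those of a single dataset in this model do not. In particular, pooling the two datasets destroys identifiability.

\begin{theorem}\label{thm:many}
Fix $D\ge1$. For one uniform dataset and $D$ datasets with unknown distributions, generic in $\cR^D$, parts (a) and (c) of Theorem~\ref{thm:main} hold with $s_*$ replaced by
\[
s_D=3(D+1)-\sqrt{9(D+1)^2-12}
\]
and with $L_0$ and $C$ depending also on $D$.
\end{theorem}

The upper bounds rest on three statements. The first says that the forms $B^n_\rho$ remove Kam's ambiguity when they are known on all of $V$.

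\begin{lemma}\label{lem:rigid}
Let $L\ge3$ and $P\ge4$, and let $\rho$ be generic among the elements of $\cR$ of bandlimit at most $P$. Suppose that $\tilde\rho\in\cR$ and $T=\bigoplus_\ell T_\ell$, with $T_\ell$ orthogonal on $H_\ell$, satisfy
\begin{equation}\label{eq:key}
B^n_{\tilde\rho}(Tf,Tg)=B^n_\rho(f,g)\qquad\text{for all }f,g\in V,\ 0\le n\le L .
\end{equation}
Then $T=\pm U_\gamma$ and $\tilde\rho=U_\gamma\rho$ for some $\gamma\in\Orth(3)$.
\end{lemma}

With $O(L)$ shells the forms are observed only on a small subspace of $V$, so \eqref{eq:key} cannot be read from the data. The second statement shows that a rank bound forces it anyway. Let $\Lambda_{a,\rho}$ be the linear map on $V$ given by
\[
\Lambda_{a,\rho}f=\big(\langle f_\ell,a_{j\ell}\rangle,\ B^n_\rho(f,a_j)\big)_{j,\ell,n}.
\]

\begin{lemma}\label{lem:global}
Let $L\ge3$, $\kappa(S_0)<S_0$ and $S\ge S_0+\kappa(S_0)+1$. For generic $(a,\rho)\in V^S\times\cR$, the map $\Lambda_{a,\rho}$ is injective, and the fiber of $F_S$ through $(a,\rho)$ consists of the pairs $(\pm U_\gamma a,U_\gamma\rho)$.
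\end{lemma}

The third statement is the rank bound, which is the core of the paper.

\begin{proposition}\label{prop:rank}
\begin{enumerate}
\item[(a)] For each $s\in(s_*,2)$ there are integers $K$ and $\kappa_0$, independent of $L$, such that $\kappa(K\lceil sL/K\rceil)\le\kappa_0$ for all large $L$.
\item[(b)] For every $L\ge3$, we have $\kappa(6L+3)\le18$.
\end{enumerate}
\end{proposition}

Lemmas~\ref{lem:rigid} and~\ref{lem:global} and Proposition~\ref{prop:single} are proved in Appendix~\ref{app:uniqueness}. Proposition~\ref{prop:rank} is proved in Section~\ref{sec:rank}, and Theorem~\ref{thm:many} in Appendix~\ref{app:many}.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $(\tilde\Phi,\tilde\rho)$ have the same moments. Equality of the Gram kernels gives orthogonal maps $T_\ell$ with $\tilde a_\ell(r)=T_\ell a_\ell(r)$ for all $r$. The form $B^n$ involves only the degrees $\ell\equiv n$, and by hypothesis the corresponding parts of the shells span $\bigoplus_{\ell\equiv n}H_\ell$. Hence \eqref{eq:key} holds, and Lemma~\ref{lem:rigid} applies. The first moment excludes the minus sign, because $a_0(r)$ is not identically zero.
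\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), choose $s$ with $s_*<s<\min\{2,s_*+\varepsilon\}$, and put $S_0=K\lceil sL/K\rceil$. For large $L$ we have $\kappa_0<S_0$ and $S_0+\kappa_0+1\le(s_*+\varepsilon)L$. Lemma~\ref{lem:global} applies, and the first moment excludes the minus sign. A further shell is determined because $\Lambda_{a,\rho}$ is injective.

For (b), the same argument with $S_0=6L+3>18$ covers $S\ge6L+22$. Each parity part of $V$ has dimension at most $(L+1)(L+2)/2$. If $S$ is at least this number, generic shells span both parts. Then $\Lambda_{a,\rho}$ is injective, and the proof of Theorem~\ref{thm:full} applies.

For (c), fix $\rho$ and put $s=S/L$. An orthogonal map brings $S$ vectors of $H_\ell$ to triangular form, so their Gram matrices form a set of dimension at most $\sum_{k=1}^S\min\{k,2\ell+1\}$. The second moment under $\rho$ consists of $(L+1)\binom{S+1}2$ real numbers, and the first moments of both datasets consist of $2S$. By the constant rank theorem, the set of solutions near a generic $a$ has dimension at least
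\begin{equation}\label{eq:count}
\sum_{k=1}^S\sum_{\ell=0}^L(2\ell+1-k)_+-(L+1)\binom{S+1}2-2S .
\end{equation}
The inner sum is $(2L-k)^2/4+O(L)$, so the double sum is $SL^2(1-s/2+s^2/12)+O(SL)$. Hence \eqref{eq:count} equals $SL^2(1-s+s^2/12)+O(SL)$. Since $1-s+s^2/12\ge(s_*-s)/2\ge C/(2L)$, this exceeds $3$ when $C$ is large. Orbits of $\Orth(3)$ have dimension at most $3$, which proves (c).
\end{proof}

\section{Rank Analysis}\label{sec:rank}

We prove Proposition~\ref{prop:rank} in three steps. First we reduce the forms to their top-degree parts. Then we choose shells of very different sizes, so that the linearized equations split into one system per shell. Finally we allocate equations to unknowns within each system. Minors of the Jacobian are polynomials, so complex points and limits may be used to bound $\kappa(S)$ from above.

\subsection{Step 1: Reduction to top degree}

We write $x=(\ell,m)$, $0\le m\le2\ell$, for the \emph{monomial} $z^m\in H_\ell^\C$, and put $\deg x=\ell$. By (H2), the $*$-product of monomials $x$ and $y$ is $x+y$.

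In $F_S$, replace $a_{j\ell}$ by $t^\ell a_{j\ell}$ and $\rho_p$ by $t^{-p}\rho_p$, and divide the $\ell$th Gram matrix by $t^{2\ell}$. For $t\ne0$ this does not change the generic rank. The term of index $p$ in \eqref{eq:expansion} acquires the factor $t^{\ell+\ell'-p}$. By Lemma~\ref{lem:constants}(i), as $t\to0$ the form $B^n_\rho$ tends to
\[
\beta^n_\lambda(f,g)=\sum_{\ell,\ell'\equiv n}b_{\ell n}b_{\ell'n}\,\lambda(f_\ell*g_{\ell'}),
\]
where $\lambda=(-\frac14)^{p/2}\langle\rho_p,\cdot\rangle$ on $H_p^\C$. The values of $\lambda$ on monomials of degrees $2,4,\dots,2L$ are free parameters. Consequently, for any complex $(a,\lambda)$, $\kappa(S)$ is at most the dimension of the space of solutions $(\xi,h)$ of
\begin{align}
\langle\xi_{i\ell},a_{j\ell}\rangle+\langle a_{i\ell},\xi_{j\ell}\rangle&=0,\label{eq:linK}\\
\beta^n_\lambda(\xi_i,a_j)+\beta^n_\lambda(a_i,\xi_j)+\beta^n_h(a_i,a_j)&=0\label{eq:linG}
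\end{align}
for all $i,j,\ell,n$. Here $\xi\in(V^\C)^S$, and $h$ is a variation of $\lambda$, so $h$ vanishes in degree $0$.

\subsection{Step 2: Decoupling the shells}

Let $S=Kw$, where $w\ge\min\{2L+1,\,4\lceil\sqrt{2L+1}\rceil\}$. In degree $\ell$, give shell $j$ the \emph{position} and \emph{offset}
\[
\pi_\ell(j)=\big(j-w\lfloor\ell/2\rfloor\big)\bmod S,\qquad d_\ell(j)=\lfloor\pi_\ell(j)/w\rfloor\in\{0,\dots,K-1\}.
\]
When $\ell$ increases by $2$, every offset decreases by $1$ modulo $K$.

For each $\ell\le L$, choose a permutation $\mu_\ell$ of $\{0,\dots,2\ell\}$ such that
\begin{equation}\label{eq:basis}
\big\{\mu_\ell(u)+\mu_\ell(u'):0\le u,u'<\min\{w,2\ell+1\}\big\}=\{0,\dots,4\ell\}.
\end{equation}
This is automatic if $w\ge2\ell+1$. Otherwise let $q=\lceil\sqrt{2\ell+1}\rceil$, and let $A$ consist of $0,\dots,q-1$ and the multiples of $q$ in $[0,2\ell]$. Then list first the at most $4q\le w$ elements of $A\cup(2\ell-A)$.

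With $M=4S$ and a small $t>0$, take
\begin{equation}\label{eq:witness}
a_{j\ell}=\begin{cases}t^{M\ell+\pi_\ell(j)}\,z^{\mu_\ell(\pi_\ell(j))},&\pi_\ell(j)\le2\ell,\\0,&\text{otherwise.}\end{cases}
\end{equation}

The unknowns that will remain for shell $i$ are indexed by $N_i=\bigcup_\ell N_{i\ell}$, where
\[
N_{i\ell}=\{(\ell,\,2\ell-\mu_\ell(u)):\pi_\ell(i)<u\le2\ell\},\qquad|N_{i\ell}|=(2\ell-\pi_\ell(i))_+ .
\]
To describe the equations, call a pair $(n,j)$ \emph{admissible for $i$} if
\[
d_n(j)<d_n(i),\qquad (j\bmod w)\le2n,\qquad n+2d_n(j)\le L .
\]
In degree $n+2d_n(j)$, shell $j$ has position $j\bmod w$, so its component there is nonzero. Let $y_n(j)$ be the monomial in the first nonzero term of $a_{j,n},a_{j,n+2},\dots$. Then
\begin{equation}\label{eq:window}
n\le\deg y_n(j)\le n+2d_n(j)<n+2K .
\end{equation}
For a monomial $y$, let $I_i(y)$ be the set of $n$ such that $y=y_n(j)$ for some pair $(n,j)$ admissible for $i$. By \eqref{eq:witness}, $y$ determines $j$. If $n\in I_i(y)$ and $n<\deg y$, then $d_n(j)\ge1$. Both offsets then drop by one at $n+2$, so $n+2\in I_i(y)$. Thus a nonempty $I_i(y)$ is a progression of step $2$ that ends at $\deg y$ and has at most $K$ terms.

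\begin{lemma}\label{lem:decouple}
For every $\lambda$, $\kappa(Kw)$ is at most the sum over $i$ of the dimensions of the solution spaces of the systems
\begin{equation}\label{eq:row}
\sum_{x\in N_i,\ \deg x\equiv n}b_{\deg x,\,n}\,\lambda(x+y)\,\xi_i(x)=0\qquad\text{for all }y\text{ and all }n\in I_i(y),
\end{equation}
in the unknowns $\xi_i(x)$, $x\in N_i$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:witness} into \eqref{eq:linK}--\eqref{eq:linG}, and substitute $h=t^{-(Mp/2+w-1/2)}\bar h$ in degree $p$. We select some of the equations, divide each by its lowest power of $t$, and let $t\to0$. The solution space of the limit has dimension at least $\kappa(Kw)$. In \eqref{eq:linG}, the term of $\beta_h^n$ that involves $a_{i\ell}$ and $a_{j\ell'}$ has exponent
\begin{equation}\label{eq:exponent}
M(\ell+\ell')/2+\pi_\ell(i)+\pi_{\ell'}(j)-w+\tfrac12 .
\end{equation}

\emph{The uniform dataset.} Take \eqref{eq:linK} with $u=\pi_\ell(j)\le\min\{\pi_\ell(i),2\ell\}$. Its limit is $\langle\xi_{i\ell},z^{\mu_\ell(u)}\rangle=0$. By (H1), these equations say that $\xi_i$ is a combination of the monomials in $N_i$. Denote the coefficients by $\xi_i(x)$.

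\emph{The distribution.} Take \eqref{eq:linG} with $n\ge1$ and with $u=\pi_n(i)$ and $u'=\pi_n(j)$ both less than $\min\{w,2n+1\}$. For $\ell=\ell'=n$, the exponent \eqref{eq:exponent} is less than $Mn+\min\{u,u'\}$, which is the lowest exponent in the terms containing $\xi$. The other terms containing $\bar h$ have exponent greater than $M(n+1)-w$, which is larger still. The limit is therefore $\bar h(2n,\mu_n(u)+\mu_n(u'))=0$. By \eqref{eq:basis}, these equations give $\bar h=0$.

\emph{The shells.} Take \eqref{eq:linG} with $(n,j)$ admissible for $i$, and let $k=\deg y_n(j)$. By \eqref{eq:window}, neither position wraps around for $\ell=n,n+2,\dots,k$. For these $\ell$ we thus have $\pi_\ell(i)>\pi_\ell(j)$ and $\pi_\ell(i)\ge w$. In particular $a_{i\ell}=0$ for those $\ell<k$, since $a_{j\ell}=0$ there. The lowest exponent in $\beta^n_\lambda(\xi_i,a_j)$ is $Mk+\pi_k(j)$, and every exponent in $\beta^n_\lambda(a_i,\xi_j)$ is larger. Every exponent \eqref{eq:exponent} is also larger. For $\ell=\ell'=k$ this follows from $\pi_k(i)\ge w$, and otherwise from $\ell+\ell'\ge2k+2$. As $b_{kn}\ne0$, the limit is \eqref{eq:row} with $y=y_n(j)$.
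\end{proof}

\subsection{Step 3: Allocating equations to unknowns}

The system \eqref{eq:row} splits by the parity of the degrees. The next lemma, proved in Appendix~\ref{app:hankel}, supplies invertible submatrices. Fix an irrational $\theta\in(0,1)$, and order the monomials by the additive injective function
\[
\phi(\ell,m)=\ell+\theta m .
\]

\begin{lemma}\label{lem:hankel}
Let $y_1,\dots,y_q$ be monomials and $X_1,\dots,X_q$ nonempty sets of monomials of positive degree, with $\phi(y_k)<\phi(y_{k+1})$ and $\max\phi(X_k)<\min\phi(X_{k+1})$. Let $n_1,\dots,n_q\ge0$. Assume that all degrees are at most $L$, that all degrees and all $n_k$ have the same parity, and that the elements of each $X_k$ have distinct degrees, all at least $n_k$. Consider the square matrix with entries
\[
b_{\deg x,\,n}\,\lambda(x+y_k),
\]
whose columns are the $x\in\bigcup_kX_k$ and whose rows are the pairs $(k,n)$ with $n=n_k,n_k+2,\dots,n_k+2(|X_k|-1)$. This matrix is invertible for generic $\lambda$.
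\end{lemma}

For fixed $L$ we apply the lemma finitely many times, so a single $\lambda$ serves all shells and both parities. We start with the simpler allocation.

\begin{proof}[Proof of Proposition~\ref{prop:rank}(b)]
Take $K=3$, $w=2L+1$ and $\theta<1/(2L)$, so that $\phi$ orders first by degree. The set $N_{i\ell}$ is empty unless $d_\ell(i)=0$. For fixed $i$ and parity, such degrees are spaced $6$ apart. At such a degree, $d_{\ell-2}(i)=1$ and $d_{\ell-4}(i)=2$, whenever these degrees are nonnegative. Hence every monomial $y$ of degree $n\in\{\ell-4,\ell-2\}$ has $n\in I_i(y)$. There are $e_\ell=(2\ell-3)_++(2\ell-7)_+$ such monomials.

Match $\min\{e_\ell,|N_{i\ell}|\}$ elements of $N_{i\ell}$ to these monomials in increasing order. Lemma~\ref{lem:hankel}, with singletons $X_k$ and $n_k=\deg y_k$, shows that the matched columns of \eqref{eq:row} are independent. Over all shells, the number of unmatched unknowns in degree $\ell$ is $\sum_{u=0}^{2\ell}(u-e_\ell)_+$. This equals $0,3,6,6,3$ for $\ell=0,\dots,4$, and it vanishes for $\ell\ge5$. The total is at most $18$.
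\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}(a)]
Put $\nu=1+2\theta$, so that $\deg x\le\phi(x)\le\nu\deg x$. Consider
\[
\delta=\frac{K-1}2\int_0^{1/\nu}\min\{s/K,2u\}\,\der u-\frac1{4K}\sum_{k=0}^{K-1}\Big(2\nu-\frac{ks}K\Big)_+^2 .
\]
As $K\to\infty$ and $\theta\to0$,
\begin{equation}\label{eq:limit}
\delta\longrightarrow\frac s2-\frac1{4s}\int_0^s(2-u)^2\,\der u=\frac s2-\Big(1-\frac s2+\frac{s^2}{12}\Big),
\end{equation}
which is positive because $s_*<s<2$. Fix $K$ and $\theta$ with $\delta>0$, and let $w=\lceil sL/K\rceil$. For large $L$ this $w$ is allowed in Step~2. Fix a shell $i$ and a parity; all degrees below have that parity. Implied constants depend only on $K$ and $\theta$.

\emph{Counting.} Let $1\le c\le L$. Over any $K$ consecutive degrees of one parity, $d_\ell(i)$ takes each value $0,\dots,K-1$ once. We have $|N_{i\ell}|\le(2\ell-wd_\ell(i))_+$. Comparing each run of $K$ terms with an integral costs $O(1)$, and an incomplete run costs $O(c)$. Therefore
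\begin{equation}\label{eq:demand}
\sum_{\ell\le\min\{\nu c,L\}}|N_{i\ell}|\le\frac1{8K}\sum_{k=0}^{K-1}(2\nu c-kw)_+^2+O(c).
\end{equation}
If $\nu(n+2K)\le c$, then exactly $d_n(i)\min\{w,2n+1\}$ pairs $(n,j)$ are admissible for $i$, and each has $\phi(y_n(j))\le c$ by \eqref{eq:window}. The same comparison gives
\begin{equation}\label{eq:supply}
\sum_{\phi(y)\le c}|I_i(y)|\ge\frac{K-1}4\int_0^{c/\nu}\min\{w,2u\}\,\der u-O(c).
\end{equation}
The main term of \eqref{eq:supply} is nondecreasing in $w$, and that of \eqref{eq:demand} is nonincreasing. Since $w\ge sc/K$, we obtain
\begin{equation}\label{eq:surplus}
\sum_{\phi(y)\le c}|I_i(y)|-\sum_{\ell\le\min\{\nu c,L\}}|N_{i\ell}|\ge\frac\delta2c^2-O(c).
\end{equation}
Choose $\ell_*\ge1$, depending only on $s$, $K$ and $\theta$, such that the right side exceeds $K(\nu c/\theta+1)$ for all $c\ge\ell_*$.

\emph{Allocation.} Call the elements of $N_i$ of degree at least $\ell_*$ \emph{columns}. Divide them into \emph{layers} according to the value of $\lfloor\phi(x)/\theta\rfloor$. Distinct monomials of equal degree differ in $\phi$ by at least $\theta$, so the columns of a layer have distinct degrees.

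Go through the monomials $y$ with $I_i(y)\ne\emptyset$ in increasing order, as long as columns remain. Give $y$ the next $|I_i(y)|$ unallocated columns in increasing order, but stop early if the end of a layer is reached. Each layer causes at most one early stop, which wastes fewer than $K$ places.

We claim that every column $x$ is given to some $y$ with $\phi(y)\le c:=\deg x$. Otherwise, all $y$ with $\phi(y)\le c$ and $I_i(y)\neq\emptyset$ were used on columns preceding $x$. Those columns have $\phi<\nu c$. So they have degree at most $\nu c$ and lie in at most $\nu c/\theta+1$ layers. The left side of \eqref{eq:surplus} would then be at most $K(\nu c/\theta+1)$, contrary to the choice of $\ell_*$.

Let $y_1,\dots,y_q$ be the monomials that received columns, $X_k$ the set received by $y_k$, and $n_k=\min I_i(y_k)$. The claim gives $n_k\le\deg y_k\le\phi(y_k)\le\deg x$ for $x\in X_k$, so Lemma~\ref{lem:hankel} applies. Its rows occur in \eqref{eq:row}, because $I_i(y_k)$ is a progression with at least $|X_k|$ terms. Hence the columns of \eqref{eq:row} of degree at least $\ell_*$ are independent. Lemma~\ref{lem:decouple} now gives
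\[
\kappa(Kw)\le\sum_{\ell<\ell_*}\sum_i|N_{i\ell}|\le\sum_{\ell<\ell_*}\ell(2\ell+1)=:\kappa_0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The method of double moments identifies a generic structure as soon as the count of independent equations permits, to leading order in the bandlimit. The identifiable angular resolution therefore grows linearly with the number of shells, rather than as its square root. There is also a range of resolutions in which two datasets succeed and one cannot.

These results concern exact population moments. We give no conditioning bound or efficient algorithm near the threshold, and we have not made $L_0$ explicit. The algorithm of \cite{kmsx} inverts a matrix with $(L+1)^2$ columns, so a different method is needed with linearly many shells. The lower-order terms of the threshold also remain open.

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

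\subsection{Proof of Proposition~\ref{prop:moments}}

The formulas for $\one$ follow from Schur orthogonality and the addition theorem. The $n$th angular Fourier coefficient of $\widehat I_R(r,\cdot)$ is $\cF_n(a(r))(R)$, multiplied by $\ii$ when $n$ is odd. An in-plane rotation by $\alpha$ multiplies it by $e^{\ii n\alpha}$. Hence only equal frequencies contribute to $m_2$, and the factors $\ii$ cancel. Also, $\cF_nf\,\cF_{-n}g$ depends only on $v=Re_3$.

Replacing $R$ by $R\diag(1,-1,-1)$ sends $v$ to $-v$ and exchanges $n$ with $-n$. So $\Psi_n(f,g)$ is the even part of $\cF_nf\,\cF_{-n}g$. As $\rho$ is even, this gives the formula for $m_2[\Phi,\rho]$. Finally, $\Psi_n$ is an equivariant bilinear map into the even functions on $\mathbb S^2$, and it vanishes unless $\ell\equiv\ell'\equiv n$. So \eqref{eq:expansion} follows from (H3).\qed

\subsection{Proof of Lemma~\ref{lem:constants}}

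Let $\zeta=(1,\ii,0)$, and write $\zeta\cdot R(\cos\varphi,\sin\varphi,0)^\T=\alpha e^{\ii\varphi}+\beta e^{-\ii\varphi}$. Expanding $\zeta\cdot\zeta=0$ and $\zeta\cdot\bar\zeta=2$ in the columns of $R$ gives, with $u=v_3$,
\[
4\alpha\beta=-(\zeta\cdot v)^2,\qquad|\alpha|^2+|\beta|^2=\tfrac12(1+u^2).
\]
Hence $\{|\alpha|,|\beta|\}=\{\frac{1+u}2,\frac{1-u}2\}$. For $f=(\zeta\cdot x)^\ell\in H_\ell^\C$, we have $\cF_{\pm n}f=b_{\ell n}\alpha^{(\ell\pm n)/2}\beta^{(\ell\mp n)/2}$.

(i) For $g=(\zeta\cdot x)^{\ell'}$, we get $\Psi_n(f,g)=b_{\ell n}b_{\ell'n}(\alpha\beta)^{p/2}=(-\frac14)^{p/2}b_{\ell n}b_{\ell'n}f(v)g(v)$.

(ii) For $g=(\bar\zeta\cdot x)^{\ell-2}$, we get $\Psi_{\ell-2}(f,g)=-\frac\ell8(\zeta\cdot v)^2(|\alpha|^{2\ell-4}+|\beta|^{2\ell-4})$. Its integral against $(\bar\zeta\cdot v)^2\in H_2^\C$ is negative.

(iii) The case $p=2\ell$ follows from (i), since $b_{\ell,\ell-2}=\ell$. The function $\Psi_\ell(f,\bar f)-\ell^{-2}\Psi_{\ell-2}(f,\bar f)$ is the even part of
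\[
\Big(\frac{1+u}2\Big)^{2\ell}-\Big(\frac{1+u}2\Big)^{2\ell-2}\Big(\frac{1-u}2\Big)^2=u\Big(\frac{1+u}2\Big)^{2\ell-2}.
\]
It is therefore a combination of $u^2,u^4,\dots,u^{2\ell-2}$ with positive coefficients. For even $k$ and $p$, Rodrigues' formula shows that $\int_{-1}^1u^kP_p(u)\,\der u$ is zero if $k<p$ and positive otherwise. So the function has a positive integral against $P_p(v_3)\in H_p$ for every even $p\le2\ell-2$.\qed

\section{Proofs for Section~\ref{sec:uniqueness}}\label{app:uniqueness}

\subsection{Proof of Lemma~\ref{lem:rigid}}

For $\ell\ge2$, define $C_\ell:H_{\ell-2}\to H_\ell$ and $E_\ell:H_\ell\to H_\ell$ by
\[
\langle C_\ell g,f\rangle=B^{\ell-2}_\rho(f,g),\qquad\langle E_\ell g,f\rangle=B^\ell_\rho(f,g)-\ell^{-2}B^{\ell-2}_\rho(f,g).
\]
By \eqref{eq:expansion} and Lemma~\ref{lem:constants}(iii), both depend only on the $\rho_p$ with $p\le2\ell-2$. The constant term of $\rho$ contributes only a multiple of the identity to $E_\ell$. Identify $\rho_2$ with a traceless symmetric matrix $Q$, and $\rho_4$ with a traceless symmetric $4$-tensor $W$. We use two conditions on $\rho$.
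\begin{enumerate}
\item[(G1)] $Q$ has distinct eigenvalues. In some orthonormal eigenbasis, $W_{1123}\ne0$ and all off-diagonal entries of the $3\times3$ matrix $C_3^\T C_3$ are nonzero.
\item[(G2)] For $3\le\ell\le L$, the spaces $E_\ell^kC_\ell H_{\ell-2}$, $k\ge0$, span $H_\ell$.
\end{enumerate}

\paragraph{(G1) is generic.}
The condition is semialgebraic. So it suffices to fix $Q$ with distinct eigenvalues, fix an eigenbasis, and check the condition for almost every $W$. The coordinate $W_{1123}$ is nonzero for the harmonic $x_2x_3(6x_1^2-x_2^2-x_3^2)$. By Lemma~\ref{lem:constants}(i) and (H3), the part of $(C_3^\T C_3)_{ab}$ that is quadratic in $W$ is a nonzero multiple of $\sum_{i,j,k}W_{aijk}W_{bijk}$. Take an orthonormal frame $(e,e',v)$ with $v=(1,1,1)/\sqrt3$, and put $W=(e+\ii e')^{\otimes4}+(e-\ii e')^{\otimes4}$. The sum is then $16(\delta_{ab}-v_av_b)$. Hence no off-diagonal entry vanishes identically.

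\paragraph{(G2) is generic.}
This is a rank condition on a matrix that is polynomial in $\rho$. So one complex example of bandlimit at most $4$ suffices for each $\ell$.

For $\ell\ge4$, take $\rho=1+\rho_2$, where $\rho_2$ is the polynomial $q(z)=z^4+1$. By Lemma~\ref{lem:constants}(ii) and (H3), $C_\ell$ is a nonzero multiple of $g\mapsto qg$, so its range consists of all multiples of $q$ in $H_\ell^\C$. By Lemma~\ref{lem:constants}(iii), $E_\ell$ is a nonzero multiple of $f\mapsto(q,f)_2$ plus a multiple of the identity. From \eqref{eq:transvectant},
\[
(q,qg)_2=-6(2\ell-1)(q')^2g\pmod q .
\]
Here $q'$ is invertible modulo $q$, and $g$ covers every residue because $2\ell-4\ge3$. This proves (G2) for this example.

For $\ell=3$, take $\rho=1+\rho_4$, where $\langle\rho_4,\cdot\rangle$ is the sum of the coefficients of $z^0$ and $z^7$. By (H1) and (H2), $C_3z^0$ is a nonzero multiple of $z^6$. On $H_3^\C$,
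\[
(z^a,z^b)_2=\big(30a(a-1)+30b(b-1)-50ab\big)z^{a+b-2}.
\]
The functional detects the pairs $\{a,b\}=\{0,2\},\{1,1\},\{3,6\},\{4,5\}$. Their coefficients are $60,-50,180,-40$, all nonzero. After a multiple of the identity is subtracted, $E_3$ therefore sends $z^a$ to a nonzero multiple of $z^{6-b}=z^{(a+4)\bmod7}$. This is a $7$-cycle, so (G2) holds.

\paragraph{Degrees $0$ and $1$.}
Assume (G1), (G2) and \eqref{eq:key}. Replacing $T$ by $-T$ if necessary, take $T_0=1$. Every orthogonal map of $H_1$ comes from some $\gamma\in\Orth(3)$. Replacing $(T,\tilde\rho)$ by $(U_\gamma^{-1}T,U_\gamma^{-1}\tilde\rho)$, take $T_1=I$. We must show that $T=I$ and $\tilde\rho=\rho$.

The products $f*g$ with $f,g\in H_\ell$ span $H_{2\ell}$. So \eqref{eq:key} with $n=\ell$ and Lemma~\ref{lem:constants}(i) give
\begin{equation}\label{eq:next}
T_\ell=I\ \text{ and }\ \tilde\rho_p=\rho_p\text{ for }p<2\ell\quad\Longrightarrow\quad\tilde\rho_{2\ell}=\rho_{2\ell}.
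\end{equation}
In particular $\tilde\rho_2=\rho_2$. For $\ell\ge2$, equation \eqref{eq:key} also gives
\begin{equation}\label{eq:commute}
T_{\ell-2}=I\ \text{ and }\ \tilde\rho_p=\rho_p\text{ for }p<2\ell\quad\Longrightarrow\quad T_\ell C_\ell=C_\ell,\quad T_\ell E_\ell=E_\ell T_\ell .
\end{equation}

\paragraph{Degree $2$.}
View $H_2$ as the traceless symmetric matrices, in the basis from (G1), with $Q=\diag(q_1,q_2,q_3)$. By \eqref{eq:commute}, Lemma~\ref{lem:constants} and (H3), $T_2$ fixes $Q$ and commutes with the map $\Gamma$ that sends $X$ to the traceless part of $QX+XQ$. The matrices $Q$ and $\Gamma Q$ span the traceless diagonal matrices, so $T_2$ fixes these. For $\{a,b,c\}=\{1,2,3\}$, the matrix $Z_a=e_be_c^\T+e_ce_b^\T$ satisfies $\Gamma Z_a=-q_aZ_a$. The $Z_a$ span the orthogonal complement of the diagonal matrices, and the $q_a$ are distinct. Hence $T_2Z_a=\epsilon_aZ_a$ with $\epsilon_a=\pm1$.

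On $H_2\times H_2$, the terms $p=0,2$ of $B^2_\rho$ are preserved by $T_2$. So \eqref{eq:key} gives
\begin{equation}\label{eq:W}
\tilde W(T_2X,T_2Y)=W(X,Y),\qquad\text{where }W(X,Y)=\sum W_{ijkl}X_{ij}Y_{kl}.
\end{equation}
The choice $(X,Y)=(\diag(2,-1,-1),Z_1)$ and tracelessness give $\epsilon_1\tilde W_{1123}=W_{1123}$. The choice $(Z_2,Z_3)$ gives $\epsilon_2\epsilon_3\tilde W_{1123}=W_{1123}$. By (G1), $\epsilon_1\epsilon_2\epsilon_3=1$. Thus $T_2=U_\gamma$ on $H_2$ for $\gamma=\diag(\epsilon_1,\epsilon_2,\epsilon_3)$, and \eqref{eq:W} gives $\tilde\rho_4=U_\gamma\rho_4$.

Also $\tilde\rho_2=\rho_2=U_\gamma\rho_2$, so the operator $\tilde C_3$ formed from $\tilde\rho$ is $U_\gamma C_3U_\gamma^{-1}$. On the other hand, \eqref{eq:key} gives $\tilde C_3=T_3C_3$. Comparing the two expressions for $\tilde C_3^\T\tilde C_3$ shows that $\gamma$ commutes with $C_3^\T C_3$. By (G1), the three signs are equal, and so $\gamma=I$. Hence $T_2=I$ and $\tilde\rho_4=\rho_4$.

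\paragraph{Degrees $\ell\ge3$.}
Suppose that $T_k=I$ for $k<\ell$ and $\tilde\rho_p=\rho_p$ for $p<2\ell$. By \eqref{eq:commute} and (G2), $T_\ell$ fixes a spanning set of $H_\ell$, so $T_\ell=I$. Then \eqref{eq:next} gives $\tilde\rho_{2\ell}=\rho_{2\ell}$, which completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

Write $\kappa=\kappa(S_0)$ and $F=F_{S_0}$. Let $k$ be the maximal rank of the Jacobian of $F$, and let $\Sigma$ be the set where the rank is smaller. By the semialgebraic Sard theorem, $\dim F(\Sigma)<k$. Every nonempty open ball has an image of dimension $k$, so the semialgebraic set $F^{-1}(F(\Sigma))$ has empty interior.

Fix $(a,\rho)\in V^{S_0}\times\cR$ outside this set, with $\rho$ as in Lemma~\ref{lem:rigid} for $P=2L$. Let $\mathcal Z$ be the fiber of $F$ through $(a,\rho)$. At \emph{every} point of $\mathcal Z$, the kernel of the Jacobian has dimension $\kappa$. In particular $\dim\mathcal Z=\kappa$.

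For each $\omega=(\tilde a,\tilde\rho)\in\mathcal Z$, the map $\Lambda_\omega$ is injective. Indeed, if $\Lambda_\omega f=0$ with $f\ne0$, then the variations $\xi_j=c_jf$, with $\tilde\rho$ held fixed, lie in the kernel of the Jacobian for all $c\in\R^{S_0}$. This contradicts $\kappa<S_0$.

Let $Y_\omega$ be the set of $f\in V$ for which some $\tilde f\in V$ satisfies
\[
F_{S_0+1}\big((\tilde a,\tilde f),\tilde\rho\big)=F_{S_0+1}\big((a,f),\rho\big).
\]
These equations include $\Lambda_\omega\tilde f=\Lambda_{a,\rho}f$. Hence $\tilde f=Tf$, where $T$ is the composition of a left inverse of $\Lambda_\omega$ with $\Lambda_{a,\rho}$. It follows that $Y_\omega$ is an algebraic subset of $V$. Moreover $Ta_j=\tilde a_j$, because $\Lambda_\omega\tilde a_j=\Lambda_{a,\rho}a_j$.

Suppose that $Y_\omega=V$. Then $\|(Tf)_\ell\|=\|f_\ell\|$ for all $f$ and $\ell$, so $T$ is block diagonal and orthogonal. Also $B^n_{\tilde\rho}(Tf,Tf)=B^n_\rho(f,f)$ for all $f$, and polarization gives \eqref{eq:key}. By Lemma~\ref{lem:rigid}, $\omega=(\pm U_\gamma a,U_\gamma\rho)$ for some $\gamma$.

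Let $\mathcal Z'$ be the set of points of $\mathcal Z$ that are not of this form. We have shown that $\dim Y_\omega\le\dim V-1$ for $\omega\in\mathcal Z'$. With $e=S-S_0>\kappa$, the semialgebraic set
\[
\{(\omega,f_1,\dots,f_e):\omega\in\mathcal Z',\ f_1,\dots,f_e\in Y_\omega\}
\]
has dimension at most $\kappa+e(\dim V-1)<e\dim V$. Its projection to $V^e$ thus has measure zero. Choose the $e$ additional shells outside this projection. Any point of the fiber of $F_S$ then restricts to a point of $\mathcal Z\setminus\mathcal Z'$. After we undo the sign and $\gamma$, injectivity of $\Lambda_{a,\rho}$ shows that its other shells agree as well.

By Fubini's theorem, the conclusion of the lemma fails only on a set of measure zero in $V^S\times\cR$. That set is semialgebraic, so the conclusion is generic.\qed

\subsection{Proof of Proposition~\ref{prop:single}}

The two moments consist of $S+(L+1)\binom{S+1}2$ real numbers, while $\dim V^S=S(L+1)^2$. Near a generic $a$, the solution set therefore has dimension at least
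\[
\tfrac12S(L+1)(2L+1-S)-S .
\]
This expression is concave in $S$. Its values at $S=1$ and $S=2L$ are $L^2+L-1$ and $L^2-L$, both greater than $3$.\qed

\section{Proofs for Section~\ref{sec:rank} and for several datasets}

\subsection{Proof of Lemma~\ref{lem:hankel}}\label{app:hankel}

We first show that each diagonal block is invertible after its factors $\lambda(x+y_k)$ are removed. Let $e=|X_k|$, and write the degrees in $X_k$ as $\ell=n_k+2u$, with distinct integers $u\ge0$. For $0\le j<e$,
\[
b_{\ell,\,n_k+2j}=\frac{\ell!}{u!\,(n_k+u+e-1)!}\;p_j(u),\qquad
p_j(u)=\prod_{i=0}^{j-1}(u-i)\prod_{i=j+1}^{e-1}(n_k+u+i).
\]
Each $p_j$ has degree $e-1$, vanishes at $0,\dots,j-1$, and does not vanish at $j$. So the $p_j$ form a basis of the polynomials of degree less than $e$. Their matrix of values at $e$ distinct points is invertible.

Now set $\lambda(x)=\tau^{\phi(x)^2}$. By additivity of $\phi$,
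\[
\lambda(x+y)=\tau^{\phi(x)^2}\,\tau^{\phi(y)^2}\,\tau^{2\phi(x)\phi(y)}.
\]
Remove the first two factors by scaling columns and rows, and take the Laplace expansion along the $q$ groups of rows. Its terms correspond to partitions $(X_1',\dots,X_q')$ of the columns with $|X_k'|=|X_k|$. Such a term is a constant times $\tau$ to the power
\[
2\sum_k\phi(y_k)\sum_{x\in X_k'}\phi(x).
\]
Exchanging a pair of columns that is out of order strictly increases this exponent. So the unique maximum is at $X_k'=X_k$. The coefficient there is, up to sign, the product of the nonzero determinants found above. Hence the determinant is nonzero for large $\tau$, and so it is a nonzero polynomial in $\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

The map $F_S$ now contains the forms $B^n$ for each of $\rho^{(1)},\dots,\rho^{(D)}$. Lemma~\ref{lem:rigid}, applied to $\rho^{(1)}$, identifies $T$, and \eqref{eq:next} then identifies the other distributions. So the proof of Lemma~\ref{lem:global} is unchanged. Steps~1 and~2 apply to each dataset with the same shells \eqref{eq:witness}. They yield $D$ copies of \eqref{eq:row} in the same unknowns, with independent functionals $\lambda_1,\dots,\lambda_D$.

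Lemma~\ref{lem:hankel} remains true when the $k$th group of rows uses $\lambda_{d_k}$ and the pairs $(\phi(y_k),d_k)$ increase strictly in lexicographic order. To see this, choose $\eta>0$ so small that $\phi(y_k)+\eta d_k$ is strictly increasing, and put $\lambda_d(x)=\tau^{(\phi(x)+\eta d)^2}$ in its proof.

In the allocation, visit each monomial $y$ once for each dataset. This multiplies the count \eqref{eq:supply} by $D$, and the limit \eqref{eq:limit} becomes
\[
\frac{Ds}2-\Big(1-\frac s2+\frac{s^2}{12}\Big).
\]
The smaller root of this polynomial is $s_D$, and the polynomial is positive on $(s_D,2)$. This proves (a).

For (c), the count \eqref{eq:count} now subtracts $D(L+1)\binom{S+1}2+(D+1)S$. It therefore equals $-SL^2$ times the polynomial above, plus $O_D(SL)$. Since $s_D$ is a simple root, the count exceeds $3$ when $1\le S\le s_DL-C$ and $C$ is large.\qed

\end{document}
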